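# Learning Pure Equilibria in Every Potential Game

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether exponential weights learners reach *pure* Nash equilibria in potential games when no genericity is assumed. We show that they do if the step-size is proportional to $1/\sqrt n$. With noisy semi-bandit feedback, in every finite potential game and from every initialization, the probability that the next action profile is a pure equilibrium tends to one almost surely. With bandit feedback, the same holds up to exploration when the exploration factor is a small constant, and exactly when it is slowly annealed. The exponent $1/2$ is critical. In a $2\times3$ game, every larger exponent can trap the bandit learners at a mixed equilibrium, while slightly smaller exponents can keep annealed play from approaching the Nash set at all. The proof combines conservation of volume with a time reversal of the learning process.

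## 1 Introduction

Potential games, which include all congestion games, always have equilibria in pure strategies [2]. These are more convincing predictions than mixed equilibria: nobody wishes to deviate after seeing what the others did, and their worst-case welfare can be much better. It is less clear that players who know almost nothing about the game will find them.

Cohen, Héliou and Mertikopoulos [1] proved that exponential weights converges to a Nash equilibrium, possibly mixed, in *generic* potential games, even under bandit feedback. However, identical players, identical resources and integer costs routinely produce ties and continua of equilibria. This leads to the following question:

> *Do exponential weights learners end up playing pure Nash equilibria in every potential game?*

There are two obstacles. First, a mixed equilibrium may be a saddle point of the potential with no linear instability. Uniform play is an example when three players each choose a sign and all receive the product. Second, a mixed equilibrium may be a local *maximizer* of the potential. Consider the common-payoff game

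$$\begin{array}{c|ccc} &0&1&2\\ \hline 1&4&5&1\\ 2&4&1&5\end{array}\tag{1.1}$$

An even mixture of the rows against column $0$ is such a maximizer, yet neither of its realizations is an equilibrium. Avoidance of saddle points cannot exclude this outcome.

**Paper outline and summary of results.** We answer the question affirmatively for the step-size $\gamma_n=\gamma/\sqrt n$, the usual choice for regret minimization. Section 3 treats semi-bandit feedback and covers the standard anytime Hedge algorithm. Section 4 treats bandit feedback, with constant and with vanishing exploration. The annealing theorem of [1] needs $\gamma_n\propto n^{-\beta}$ with $\beta>1/2$, and its authors conjectured that their condition could be relaxed. We show that the excluded exponent $\beta=1/2$ gives a stronger conclusion, in all potential games, and that this conclusion fails on both sides of $1/2$. Full proofs are in the appendices.

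**Related work.** Kleinberg, Piliouras and Tardos [3] showed that multiplicative updates lead to *weakly stable* equilibria, which are pure in almost all congestion games; see also [4]. Both mixed equilibria above are weakly stable. Standard avoidance theorems [5–8] require linear instability, and this is the route to purity suggested in [1] for generic games. Giannou et al. [9] characterized the locally stable outcomes as the strict equilibria.

Three recent papers are closest to ours. With constant step-sizes, D'Andrea, Gensbittel and Renault [10] restricted the possible limits of play and proved convergence to strict equilibria in strong coordination games; their Example 3 has the shape of (1.1). For a continuous-time model with non-vanishing noise, Cauvin, Legacci and Mertikopoulos [11] proved that only pure equilibria can be limits. Anagnostides et al. [12] proved that continuous-time Euclidean regularized learning converges to a Nash equilibrium, not necessarily pure, in every finite potential game. To our knowledge, no earlier result gives pure equilibrium play under exponential weights in all potential games.

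Several of our ingredients have antecedents. Conservation of volume is known for the mean dynamics [14, 15]. Averaging forward and backward expansions is an idea of Lyons and Zheng [16], and the comparison with reversed paths resembles the fluctuation theorems of statistical physics [17]. The importance of drift along equilibrium components was stressed by Binmore and Samuelson [18].

## 2 The setup

### 2.1 Games and equilibria

Each player $i\in\{1,\dots,N\}$ has a finite action set $\mathcal A_i$ and a payoff function $u_i$ on $\mathcal A=\prod_i\mathcal A_i$. Functions on $\mathcal A$ are extended multilinearly to mixed profiles $x$. We write

$$v_{i\alpha}(x)=u_i(\alpha;x_{-i}),\qquad x[a]=\prod_i x_{ia_i},\qquad x[S]=\sum_{a\in S}x[a].$$

The game $\Gamma$ is a *potential game* if, for some $f:\mathcal A\to\mathbb R$, every unilateral deviation changes the deviator's payoff and $f$ by the same amount.

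Let $\mathcal E\subseteq\mathcal A$ be the set of pure Nash equilibria. We assume $\mathcal E\ne\mathcal A$ to avoid trivialities. Let $\Delta$ and $U$ be the smallest and largest positive gains from a unilateral deviation between pure profiles, and put $\varepsilon_\Gamma=\Delta/(4NU)$.

### 2.2 Exponential weights

Let $\Lambda_{i\alpha}(y)=e^{y_{i\alpha}}/\sum_{\alpha'}e^{y_{i\alpha'}}$ be the logit map.

**Algorithm 1 (exponential weights).** Start from arbitrary scores $Y(1)$. At each stage $n=1,2,\dots$:

1. Set $x(n)=\Lambda(Y(n))$ and $X_i(n)=\varepsilon_n\,\mathrm{unif}_i+(1-\varepsilon_n)x_i(n)$.
2. Draw the actions $a_i(n)\sim X_i(n)$ independently, and obtain payoff estimates $\hat v_i(n)$.
3. Set $Y(n+1)=\theta_n\big(Y(n)+\gamma_n\hat v(n)\big)$.

We allow two choices of $\theta_n$. Taking $\theta_n\equiv1$ gives the algorithm of [1]. Taking $\theta_n=\gamma_{n+1}/\gamma_n$ applies the current rate to the sum of all past estimates. For $\varepsilon_n=0$ and $\gamma_n\propto1/\sqrt n$, the latter is anytime Hedge, whose regret has the optimal order $\sqrt n$ [19]. Our convergence results hold for both choices.

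## 3 Learning with semi-bandit feedback

### 3.1 The model

Here each player sees a noisy version of the payoff that each of her actions would have earned:

$$\hat v(n)=v(a(n))+\omega(n).\tag{3.1}$$

The errors $\omega(n)$ are identically distributed and independent of $a(n)$ and of the past. They are bounded and centered, with a nonsingular covariance matrix. Their amplitude may be arbitrarily small.

### 3.2 Convergence analysis

**Theorem 1.** *Let $\Gamma$ be any finite potential game. Run Algorithm 1 with feedback (3.1), a constant exploration factor $\varepsilon\in[0,\varepsilon_\Gamma]$, and $\gamma_n=\gamma/\sqrt n$ for any $\gamma>0$. Then*

$$x(n)[\mathcal E]\to1\quad\text{almost surely.}\tag{3.2}$$

**Corollary 2.** *If $\varepsilon=0$, then almost surely:*

1. *Every limit point of $X(n)$ is a Nash equilibrium whose support consists of pure Nash equilibria.*
2. *The fraction of stages at which $a(n)$ is a pure Nash equilibrium tends to one.*
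3. *For any social cost function, the long-run average cost is at most that of the worst pure equilibrium.*

Indeed, if $x[\mathcal E]=1$, each action in the support of $x_i$ is a best reply to every profile in the support of $x_{-i}$. The other two claims follow from the martingale law of large numbers.

*Sketch of the proof of Theorem 1.* The mean motion of the scores is divergence-free. We deduce that the noise obeys the usual martingale bounds even when it is paired with a function of the *updated* scores. This has two consequences. First, the potential increases up to errors of order $n^{-1/2}\log n$. Second, at all but a polynomially small fraction of stages, the positive and negative terms of a payoff difference do not nearly cancel. This removes degenerate saddles and shows that the replicator drift accumulated over all time is finite.

What remains is noise, whose variance over the stages $[n,Mn)$ is of order $\log M$. If a non-equilibrium profile has appreciable probability at stage $n$, then with probability bounded away from zero the noise holds play near it during most of this window. For large $M$, that is long enough for a profitable deviation to overcome any score deficit built up before stage $n$. This situation can therefore arise only finitely often. $\square$

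Convergence to a single point cannot be required, because a player who is indifferent between two actions may wander between them forever. In fact, the same method gives the following result without any potential. It is an analogue, for vanishing step-sizes, of a theorem of [11].

**Proposition 3.** *Run the algorithm of Theorem 1 in an arbitrary finite game. Almost surely, if $x(n)$ converges, its limit is a pure Nash equilibrium.*

## 4 Payoff-based learning

Suppose now that the players see only their realized payoffs. We normalize all payoffs to be strictly positive and use the importance-weighted estimator [20]

$$\hat v_{i\alpha}(n)=\frac{\mathbb 1\{a_i(n)=\alpha\}}{X_{i\alpha}(n)}\,u_i(a(n)).\tag{4.1}$$

No external noise is needed, since the players' own randomization supplies it.

**Theorem 4.** *Let $\Gamma$ be any finite potential game. Run Algorithm 1 with the estimator (4.1), a constant $\varepsilon\in(0,\varepsilon_\Gamma]$, and $\gamma_n=\gamma/\sqrt n$. Then (3.2) holds.*

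To remove exploration in the limit, we lower it at random times. The schedule is common to all players and can be drawn before play begins.

**Algorithm 2 (exponential weights with annealing).** Run Algorithm 1 with the estimator (4.1) and $\varepsilon_1=1/2$. At each stage $n\ge2$, independently of everything else, set $\varepsilon_n=\varepsilon_{n-1}/2$ with probability $r/(n\log2)$. Otherwise set $\varepsilon_n=\varepsilon_{n-1}$.

By the strong law of large numbers, $\varepsilon_n=n^{-r+o(1)}$ almost surely.

**Theorem 5.** *There is $r_0\in(0,1/3)$, depending only on the numbers of players and actions, with the following property. In every finite potential game, Algorithm 2 with $0<r<r_0$ and $\gamma_n=\gamma/\sqrt n$ satisfies $X(n)[\mathcal E]\to1$ almost surely. In particular, all conclusions of Corollary 2 hold.*

The exponent $1/2$ cannot be replaced by a nearby one.

**Theorem 6.** *In the game (1.1), run Algorithm 1 with the estimator (4.1), $\theta_n\equiv1$, $\gamma_n=\gamma n^{-\beta}$, and any fixed schedule $\varepsilon_n=n^{-r+o(1)}\le1/2$, where $0\le r<1/3$.*

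1. *If $1/2<\beta\le1$, then with positive probability $x(n)$ converges to a mixed equilibrium $x^*$ with $x^*[\mathcal E]=0$.*
2. *If $(1-r)/2<\beta<1/2$, then with positive probability $X(n)$ has a limit point that is not a Nash equilibrium.*

In the first case, the noise dies out before it can move the row player far. In the second, she moves so quickly that the column player's scores register only her average strategy.

## 5 Conclusion and perspectives

At the step-size $1/\sqrt n$, exponential weights learns pure equilibria in every finite potential game. The result is asymptotic, and the lower bounds of [13] indicate that the transient phase can be exponentially long in the size of the game.

Two restrictions remain. Our semi-bandit noise is less general than the martingale noise of [1]. Our annealing is slow and randomized, so we do not cover the choice $\varepsilon_n\propto1/\sqrt n$ that gives minimax regret under bandit feedback. We leave that case open.

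## A Convergence to pure equilibria

We prove Theorems 1, 4 and 5 together, in four steps:

1. Bound the noise in both directions of time.
2. Show that the potential nearly increases and that cancellations are rare.
3. Show that the total replicator drift is finite.
4. Eliminate the non-equilibrium profiles.

**Notation.** Adding a constant to a player's scores changes nothing. We therefore project all score and payoff vectors orthogonally onto $H=\{y:\sum_\alpha y_{i\alpha}=0\ \forall i\}$. For $y\in H$, write $x=\Lambda(y)$ and $X=\varepsilon\,\mathrm{unif}+(1-\varepsilon)x$. The dependence on the current $\varepsilon$ is left implicit.

Let $z=(a,\omega)$ denote the randomness of one stage, with $\omega$ absent in the bandit case. Given $y$, it has density $p(y,z)=X[a]$ with respect to the finite measure $\mu$, the product of counting measure and the law of $\omega$. Let $V(y,z)\in H$ be the projected estimate. Its mean $b(y)$ is the projection of $v(X)$, and we put $\xi=V-b$. With $Z_k$ the randomness of stage $k$, the recursion is

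$$Y_k^+=Y_k+\gamma_kV(Y_k,Z_k),\qquad Y_{k+1}=\theta_kY_k^+,\qquad 0\le1-\theta_k\le\tfrac1{2k}.$$

We write $\mathcal F_k$ for the history before $Z_k$ is drawn.

**Constants.** Put $r=0$ when exploration is constant. Under annealing we condition on the schedule, except at one point in Lemma 12. We may assume that $\varepsilon_k\to0$ and that $\varepsilon_k\ge k^{-2r}$ eventually.

The positive constants $C,c$ may depend on the game, on $\gamma$, on the noise law, and on $\varepsilon$ if it is constant. For stages of order $n$, the letters $K$ and $L$ denote quantities of the form

$$K=Cn^{\kappa r},\qquad L=C(n^r\log n)^\kappa,$$

where $\kappa$ depends only on the numbers of players and actions. All of these may change from line to line. Set

$$\sigma=\frac1{16N},\qquad \eta=3^{-|\mathcal A|}\sigma.$$

Only finitely many $K$ and $L$ occur, and we choose $r_0$ so that all of them are $O(n^{\eta/4})$. A *stretch at scale $n$* is an integer interval $[m,m')\subseteq[n,8n)$ on which $\varepsilon_k$ is constant. There are $O(\log n)$ maximal stretches at scale $n$.

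### A.1 Reversing time

**Lemma 7.** *In both feedback models:*

1. *$p$, $V$ and their first two $y$-derivatives are bounded by $K$, and $\log p$ is $C$-Lipschitz in $y$.*
2. *$\operatorname{div}b=0$.*
3. *If $\gamma_k\le1/K$, then for each $z$ the map $T(y)=y+\gamma_kV(y,z)$ is a diffeomorphism of $H$. It is nonexpansive for the norm $\|y\|=\max_{i,\alpha,\alpha'}(y_{i\alpha}-y_{i\alpha'})$.*
4. *The covariance $\Sigma(y)$ of $V(y,\cdot)$ satisfies $\Sigma(y)\succeq cI$ on $H$.*

*Proof.* Part 1 follows by differentiation, using $X_{i\alpha}\ge\varepsilon/|\mathcal A_i|$ in the bandit case. Part 2 holds because $b_i$ does not depend on $y_i$. In the semi-bandit case, $T$ is a translation and part 4 follows from the assumption on $\omega$.

Consider the bandit case. The map $T$ is the identity plus a smooth contraction, so it is a diffeomorphism. Before projection, its derivative changes only the coordinates $h_{ia_i}$ of a tangent vector $h$. It replaces them by

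$$(1-\lambda_i)h_{ia_i}+\lambda_i\langle x_i,h_i\rangle,\qquad \lambda_i=\gamma_ku_i(a)(1-\varepsilon)x_{ia_i}/X_{ia_i}^2\in[0,1].$$

This does not increase $\|h\|$, which proves part 3.

For part 4, take $w\in H$ with $\sum|w_{i\alpha}|=1$, and put $g_i=w_{ia_i}/X_{ia_i}$. These variables are independent and centered, with $\sum_i\mathbb E|g_i|=1$. Moreover $S:=\langle w,V\rangle=\sum_iu_i(a)g_i$. If all payoffs lie in $[u_-,u_+]$ with $u_->0$, then

$$\operatorname{Var}S\ge u_-^2\sum_i\mathbb Eg_i^2-2u_+^2.$$

So either $\operatorname{Var}S\ge1$, or $\mathbb Eg_i^2\le C$ for all $i$.

In the second case, choose $j$ with $\mathbb Eg_j^+=\mathbb Eg_j^-\ge1/(2N)$. Cauchy–Schwarz gives $\mathbb P(g_j\ge1/(4N))\ge c$. Cantelli's inequality gives $\mathbb P(g_i\ge-u_-/(8N^2u_+))\ge c$ for $i\ne j$. By independence, $\mathbb P(S\ge u_-/(8N))\ge c$. The same holds for $-S$, so $\operatorname{Var}S\ge c$, uniformly in $y$ and $\varepsilon$. $\square$

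The next lemma is our main tool. Its second case is not a martingale bound, since $Y_k^+$ depends on $Z_k$.

**Lemma 8.** *Let $\varepsilon_k$ be constant on $[m,m')\subseteq[1,8n)$, with $\gamma_m\le1/K$. Let $G_k:H\to H$ be deterministic and $1$-Lipschitz, with $|G_k|\le1$. With probability at least $1-4n^{-5}$,*

$$\Big|\sum_{k=m}^{m'-1}\langle G_k(y_k),\xi(y_k,Z_k)\rangle\Big|\le K\sum_{k=m}^{m'-1}|G_k(y_k)|^2+K\log n$$

*holds both for $(y_k)=(Y_k)$ and for $(y_k)=(Y_k^+)$.*

*Proof.* Fix a sign and put $h_k=\pm\langle G_k,\xi\rangle/K_0$, where $K_0\le K$ bounds $\xi$ and its derivative. Then $|h_k|\le|G_k|$, and $\Theta_k=h_k-2|G_k|^2$ is $C$-Lipschitz in $y$. Since $\xi$ is centered,

$$\int p\,e^{h_k}\,d\mu\le1+|G_k|^2.\tag{A.1}$$

By Markov's inequality, it suffices to show that $\mathbb E\exp\sum_k\Theta_k(y_k,Z_k)\le e^{K\log n}$. For $y_k=Y_k$, this expectation is at most one by (A.1).

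For $y_k=Y_k^+$, we first integrate over the starting point. With $T$ as in Lemma 7, define for $\varphi\ge0$

$$P_k\varphi(y)=\int p(y,z)\,e^{\Theta_k(Ty,z)}\,\varphi(\theta_kTy)\,\mu(dz).$$

For fixed $z$, the substitution $w=Ty$ turns $p(y,z)\,dy$ into $q(w,z)\,dw$. Taylor's formula gives

$$q(w,z)=\frac{p(T^{-1}w,z)}{\det DT(T^{-1}w)}=p(w,z)-\gamma_k\operatorname{div}(pV)(w,z)+O(K\gamma_k^2).$$

Now $\int\operatorname{div}(pV)\,d\mu=\operatorname{div}b=0$. Hence, at every $w$,

$$\begin{aligned}\int q\,e^{h_k}d\mu&=\int p\,e^{h_k}d\mu-\gamma_k\int\operatorname{div}(pV)(e^{h_k}-1)\,d\mu+O(K\gamma_k^2)\\&\le1+|G_k|^2+K\gamma_k|G_k|+K\gamma_k^2\le\exp(2|G_k|^2+K\gamma_k^2).\end{aligned}$$

Since also $\theta_k^{-\dim H}\le e^{C/k}$, we obtain

$$\int_HP_k\varphi\le e^{K/k}\int_H\varphi.\tag{A.2}$$

Let $\Phi(y)=\mathbb E[\exp\sum_k\Theta_k(Y_k^+,Z_k)\mid Y_m=y]$. Fix $y_0$, and let $B$ be the ball of radius $1/n$ around it. All paths started in $B$ end, at stage $m'$, in a single ball of radius $Kn$. Iterating (A.2) on the indicator of that ball gives $\int_B\Phi\le e^{K\log n}$.

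Finally, drive the paths from $y_0$ and from $y\in B$ by the same sequence $(z_k)$. By nonexpansiveness they stay within $C/n$ of each other. There are at most $8n$ steps, so their log-likelihoods differ by at most $C$, and so do their sums of $\Theta_k$. Thus $\Phi(y_0)\le C\Phi(y)$ on $B$. Therefore

$$\Phi(y_0)\le Cn^{\dim H}\int_B\Phi\le e^{K\log n}.\qquad\square$$

There are $O(n^2)$ stretches at scale $n$, and we apply Lemma 8 a bounded number of times to each. By Borel–Cantelli, the resulting bounds hold almost surely for all large $n$ and all stretches at once. Lemmas 9–11 are meant in this sense.

### A.2 Growth of the potential and absence of cancellation

Let $f^\varepsilon(a)$ be the value of $f$ when each player $i$ plays $a_i$ with probability $1-\varepsilon$ and uniformly otherwise. Put

$$F(y)=f(X)=\sum_ax[a]f^\varepsilon(a),\qquad W=\langle\nabla F,b\rangle.$$

With $v=v(X)$, the potential property gives

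$$\partial_{i\alpha}F=(1-\varepsilon)x_{i\alpha}(v_{i\alpha}-\langle x_i,v_i\rangle),\qquad W=(1-\varepsilon)\sum_{i,\alpha}x_{i\alpha}(v_{i\alpha}-\langle x_i,v_i\rangle)^2.\tag{A.3}$$

Thus $\nabla F$ is a multiple of the replicator field, and $|\nabla F|^2\le W$. The derivatives of $F$ of each order are bounded.

**Lemma 9.** *On every stretch $[m,m')$ at scale $n$,*

$$F(Y_{m'})-F(Y_m)\ge\frac14\sum_{k=m}^{m'-1}\gamma_kW(Y_k)-Ln^{-1/2}.$$

*Proof.* We first treat the dilation. Up to a constant for each player, $y$ equals $\log x$, and $t\log^2t$ is bounded on $(0,1]$. So $t\mapsto F(ty)$ has second derivative bounded by $C$ on $[1/2,1]$. By (A.3) and Cauchy–Schwarz, its derivative at $1$ is at most $C\sqrt{W(y)}$ in absolute value. Hence

$$F(\theta_ky)-F(y)\ge-C\gamma_k^2\sqrt{W(y)}-C\gamma_k^4.$$

Next, the trapezoid rule gives

$$F(Y_k^+)-F(Y_k)=\tfrac{\gamma_k}2\langle\nabla F(Y_k)+\nabla F(Y_k^+),V(Y_k,Z_k)\rangle+O(K\gamma_k^3).$$

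Since $V(Y_k,Z_k)=V(Y_k^+,Z_k)+O(K\gamma_k)$, the increment $F(Y_{k+1})-F(Y_k)$ is at least

$$\frac{\gamma_k}2\sum_{y=Y_k,\,Y_k^+}\Big[W(y)+\langle\nabla F(y),\xi(y,Z_k)\rangle\Big]-K\gamma_k^2\sqrt{W(Y_k^+)}-K\gamma_k^3.$$

The two subtracted terms total at most $\gamma_kW(Y_k^+)/4+K\gamma_k^3$.

Apply Lemma 8 to $G_k=\gamma_k\nabla F/(K'\gamma_n)$, where $K'$ is a sufficiently large quantity of type $K$. For both choices of $y_k$, it yields

$$\Big|\sum_k\gamma_k\langle\nabla F(y_k),\xi(y_k,Z_k)\rangle\Big|\le\frac12\sum_k\gamma_kW(y_k)+Ln^{-1/2}.$$

Summing the increments proves the claim. $\square$

For $\alpha,\alpha'\in\mathcal A_i$, put $d(a_{-i})=f^\varepsilon(\alpha;a_{-i})-f^\varepsilon(\alpha';a_{-i})$ and define

$$D_{i\alpha\alpha'}=\sum_{a_{-i}}x_{-i}[a_{-i}]\,d(a_{-i}),\qquad \bar D_{i\alpha\alpha'}=\sum_{a_{-i}}x_{-i}[a_{-i}]\,|d(a_{-i})|.$$

We have $D_{i\alpha\alpha'}=(1-\varepsilon)(v_{i\alpha}-v_{i\alpha'})$, so (A.3) gives

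$$W\ge x_{i\alpha}x_{i\alpha'}D_{i\alpha\alpha'}^2.\tag{A.4}$$

Call a stage $k\in[n,8n)$ *regular* if $|D_{i\alpha\alpha'}(Y_k)|\ge n^{-\sigma}\bar D_{i\alpha\alpha'}(Y_k)$ for all $i,\alpha,\alpha'$.

**Lemma 10.** *At most $Ln^{1-\eta}$ stages in $[n,8n)$ are not regular.*

*Proof.* Fix a stretch and a triple with $\bar D\ne0$, and let $\phi=D/\bar D$. At any $y$ we can write

$$\phi(y+h)=\frac{\sum_j\pm\pi_je^{\ell_j(h)}}{\sum_j\pi_je^{\ell_j(h)}}.$$

Here $\pi$ is a probability vector, and the $\ell_j$ are the distinct linear forms $h\mapsto\sum_{l\ne i}h_{la_l}$ indexed by $a_{-i}$.

For no such $\pi$ can all derivatives of orders $0,\dots,|\mathcal A|$ vanish at $h=0$. Otherwise those of the numerator would vanish too. Restricting to a line on which the $\ell_j$ are distinct, a Vandermonde determinant would then force $\pi=0$. By compactness of the simplex, at every $y$ some partial derivative of $\phi$ of order at most $|\mathcal A|$ has absolute value at least $c$. Compactness also bounds the derivatives of each order from above.

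Let $\chi$ be a partial derivative of $\phi$ of order $0,\dots,|\mathcal A|-1$, and fix $t\in[n^{-1/4},1]$. Put $G=\arctan(\chi/t)\nabla\chi$ and $\rho=\langle G,\xi\rangle$. Taylor's formula at $(Y_k,Z_k)$ gives

$$\rho(Y_k^+,Z_k)-\rho(Y_k,Z_k)=\frac{\gamma_kt}{t^2+\chi^2}\langle\nabla\chi,V\rangle\langle\nabla\chi,\xi\rangle+O\big(K\gamma_k+K\gamma_k^2/t^2\big).\tag{A.5}$$

By Lemma 8 applied to $cG/\sqrt n$, the left side sums over the stretch to $O(L\sqrt n)$. So does the remainder.

By Lemma 7, the main term has conditional mean at least $c\gamma_kt|\nabla\chi|^2/(t^2+\chi^2)$. By Azuma's inequality, its centered sum is $O(L/t)$ outside an event of probability $n^{-5}$. Consequently

$$\sum_k\frac{t\,|\nabla\chi(Y_k)|^2}{t^2+\chi(Y_k)^2}\le Ln,$$

and hence

$$\#\{k:|\chi(Y_k)|\le t,\ |\nabla\chi(Y_k)|>t^{1/3}\}\le Ln\,t^{1/3}.\tag{A.6}$$

Put $t_j=n^{-\sigma3^{-j}}$, and suppose $|\phi(Y_k)|\le t_0$. For large $n$ we have $t_{|\mathcal A|}<c$. So there is a least $j<|\mathcal A|$ for which some derivative of order $j+1$ exceeds $t_{j+1}$ in absolute value at $Y_k$. Then $k$ is counted in (A.6) for $t=t_j$ and some $\chi$ of order $j$. Since $t_j^{1/3}\le n^{-\eta}$, the lemma follows. $\square$

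### A.3 The total drift is finite

Call the level sets of $f^\varepsilon$ in $\mathcal A$ *levels*. Each $f^\varepsilon(a)$ is a polynomial in $\varepsilon$ of degree at most $N$. So, under annealing, the levels and their order are eventually independent of $\varepsilon$, and we use these limiting levels. In every case, the values of distinct levels eventually differ by at least $1/K$.

Let $\hat a(y)$ be the most likely profile under $x$, with ties broken in a fixed way. Let $\delta(y)$ be the probability under $x$ of the profiles outside the level of $\hat a$. Since $|\nabla x[a]|\le Cx[a]$,

$$|F-f^\varepsilon(\hat a)|\le C\delta,\qquad|\nabla F|\le C\delta.\tag{A.7}$$

Call a stage $k$ *settled* if $\delta(Y_k)\le k^{-1/2-\sigma}$.

**Lemma 11.** *At most $Ln^{1-\eta}$ stages in $[n,8n)$ are unsettled.*

*Proof.* We first show that regular stages satisfy the Łojasiewicz-type inequality

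$$W\ge n^{-2\sigma}\delta^{2-1/N}/K.\tag{A.8}$$

Assume $\delta>0$. Choose a most likely profile $a$ outside the level of $\hat a$, and among these choose one that differs from $\hat a$ in the fewest coordinates. Then $x[a]\ge\delta/|\mathcal A|$.

Among the coordinates where they differ, let $i$ minimize $x_{ia_i}$. Since $x_{j\hat a_j}\ge1/|\mathcal A_j|$ for all $j$, we have $x_{ia_i}\le Cx[a]^{1/N}$. By the choice of $a$, the profile $(\hat a_i;a_{-i})$ lies in the level of $\hat a$. Thus $\bar D_{ia_i\hat a_i}\ge x[a]/(Kx_{ia_i})$. By regularity and (A.4), $W\ge n^{-2\sigma}x[a]^2/(Kx_{ia_i})$, which gives (A.8).

Now group the regular unsettled stages by maximal stretch, by the level of $\hat a$, and by the dyadic interval $(\lambda,2\lambda]$ containing $\delta$. There are at most $L$ groups, each with $\lambda\ge cn^{-1/2-\sigma}$.

Suppose a group has $J$ elements. By (A.7), $F$ changes by at most $C\lambda$ between its first and last stage. Lemma 9 and (A.8) give

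$$(J-1)\,n^{-1/2-2\sigma}\lambda^{2-1/N}/K\le C\lambda+Ln^{-1/2}\le L\lambda n^\sigma.$$

Hence $J\le Ln^{1+4\sigma-1/(2N)}=Ln^{1-1/(4N)}$. Lemma 10 accounts for the remaining stages. $\square$

**Lemma 12.** *Almost surely, $\sum_k\gamma_k|\nabla F(Y_k)|<\infty$.*

*Proof.* By Lemma 11, the sum of $1/k$ over the unsettled stages is finite. For this step, use the joint law of schedule and play. The decision to halve $\varepsilon$ at stage $k$ has probability $O(1/k)$ and is independent of the earlier stages, which determine $Y_k$. By the conditional Borel–Cantelli lemma, all sufficiently late halvings occur at settled stages.

It follows that two late consecutive settled stages $k<k'$ bound a stretch at scale $k$. By Lemma 9 and (A.7),

$$f^{\varepsilon_k}(\hat a(Y_{k'}))-f^{\varepsilon_k}(\hat a(Y_k))\ge-Lk^{-1/2}.$$

The error is smaller than the gap between levels. So the level of $\hat a$ along the settled stages is eventually nondecreasing, and hence eventually constant.

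For large $n$, choose settled stages $k_0\in[n,2n)$ and $k_1\in[4n,8n)$. Cut $[k_0,k_1)$ at the halvings. This gives $O(\log n)$ stretches whose endpoints are settled and share the same level. By Lemma 9 and (A.7),

$$\sum_{k=2n}^{4n-1}\gamma_kW(Y_k)\le Ln^{-1/2}.$$

We use (A.7) on the settled stages. On the others we use Cauchy–Schwarz, Lemma 11 and $|\nabla F|^2\le W$. This gives

$$\sum_{k=2n}^{4n-1}\gamma_k|\nabla F(Y_k)|\le Cn^{-\sigma}+\big(Ln^{1/2-\eta}\big)^{1/2}\big(Ln^{-1/2}\big)^{1/2}=O(n^{-\eta/4}).$$

Summing over $n=2^j$ completes the proof. $\square$

### A.4 Eliminating non-equilibrium profiles

*Proof of Theorems 1, 4 and 5.* By Fubini's theorem, Lemma 12 holds conditionally on almost every schedule. Fix such a schedule and a profile $a\notin\mathcal E$. Define

$$\psi(y)=\sum_i\Big(\frac1{x_{ia_i}}-1\Big)=\sum_\ell e^{\ell(y)},\qquad\psi_k=\psi(Y_k),$$

where $\ell$ ranges over the forms $y_{i\alpha}-y_{ia_i}$ with $\alpha\ne a_i$. It suffices to prove $\psi_n\to\infty$, since this implies $x(n)[a]\to0$.

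Fix $R>0$. For large integers $M$ and $J$, chosen below in this order, consider the events

$$B_n'=\Big\{\psi_{Mn}\le R,\ \sum_{k=n}^{Mn-1}\gamma_k\psi_k\le\sqrt n\Big\},\qquad B_n''=\Big\{\sum_{k=n}^{Mn}\gamma_k|\nabla F(Y_k)|>\frac1J\Big\},$$

and let $B_n=B_n'\cup B_n''$.

*Step 1: almost surely, $B_n$ occurs only finitely often.* For $B_n''$, this is Lemma 12.

For $B_n'$, let $\alpha$ be a profitable deviation from $a$ for some player $j$. At stage $k$, the opponents of $j$ depart from $a_{-j}$ with probability at most $N\varepsilon_k+\psi_k$. Once $\varepsilon_k\le\varepsilon_\Gamma$, we therefore have

$$v_{j\alpha}(X(k))-v_{ja_j}(X(k))\ge\Delta/2-2U\psi_k.$$

At every stage this difference is at least $-U$.

Unrolling the recursion gives $Y_{Mn}=O(1)+\sum_{k<Mn}w_kV(Y_k,Z_k)$, with deterministic weights $\gamma_{Mn}\le w_k\le\gamma_k$. By Azuma's inequality and Borel–Cantelli, the noise in this sum is almost surely $o(\sqrt n)$. So on $B_n'$, the score of $\alpha$ at stage $Mn$ exceeds that of $a_j$ by at least

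$$\sqrt n\Big[\frac{\gamma\Delta(M-1)}{2\sqrt M}-2U\gamma-2U-o(1)\Big].$$

Choose $M$ so that this tends to infinity. Since $\psi_{Mn}\le R$ bounds the same score difference by $\log R$, the event $B_n'$ eventually fails.

*Step 2: there is $p_0>0$ such that, for all large $n$, $\mathbb P(B_n\mid\mathcal F_n)\ge p_0$ on $\{\psi_n\le R/4\}$.*

We condition on $\mathcal F_n$ and change measure. Let $e_a\in H$ be the projection of the pure profile $a$, so that $\ell(e_a)=-1$ for each of the forms above. Define $\mathbb Q$ by multiplying the conditional law of $Z_k$, for $n\le k<Mn$, by

$$1+J\gamma_k\langle\Sigma(Y_k)^{-1}e_a,\xi(Y_k,Z_k)\rangle.$$

This factor has mean one and lies in $[0,2]$ for large $n$. Under $\mathbb Q$, the conditional mean of $V$ is $b+J\gamma_ke_a$. By part 4 of Lemma 7,

$$\mathbb E\big[(d\mathbb Q/d\mathbb P)^2\big]\le\prod_{k=n}^{Mn-1}(1+CJ^2\gamma_k^2)\le C_{J,M}.\tag{A.9}$$

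Write $\psi^2=\sum_{\ell,\ell'}e^{\ell+\ell'}$ and use $e^s\le1+s+s^2$ for $|s|\le1$. This gives

$$\psi(Y_k^+)^2\le\psi_k^2+2\gamma_k\psi_k\langle\nabla\psi,V\rangle+4\gamma_k^2\psi_k\sum_\ell e^{\ell(Y_k)}\ell(V)^2.$$

When $\psi_k\le R$, we have the following estimates.

- The added drift satisfies $\langle\nabla\psi,e_a\rangle=-\psi_k$.
- By (A.3), $\langle\nabla\psi,b\rangle=-\sum_i\partial_{ia_i}F/((1-\varepsilon)x_{ia_i}^2)\le C_R|\nabla F|$.
- For $\ell=y_{i\alpha}-y_{ia_i}$, both feedback models give $\mathbb E_{\mathbb Q}[\ell(V)^2\mid\mathcal F_k]\le C(1/x_{i\alpha}+1/x_{ia_i})$. Since $e^\ell=x_{i\alpha}/x_{ia_i}$, the last sum has conditional mean at most $C_R$.
- The dilation satisfies $\psi(\theta_ky)\le\psi(y)+C/k$, because $e^{\theta s}-e^s\le C(1-\theta)$ for all real $s$ and $\theta\in[1/2,1]$. Also $\psi(Y_k^+)\le C\psi_k$.

Combining them, for large $n$,

$$\begin{aligned}\mathbb E_{\mathbb Q}[\psi_{k+1}^2-\psi_k^2\mid\mathcal F_k]&\le C_R\gamma_k|\nabla F(Y_k)|+\gamma_k^2(C_R\psi_k-2J\psi_k^2)+C/k^2\\&\le C_R\gamma_k|\nabla F(Y_k)|-J\gamma_k^2\psi_k^2+C_R\gamma_k^2/J.\end{aligned}$$

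Let $\tau$ be the first $k\ge n$ at which $k=Mn$, or $\psi_k>R$, or $\sum_{l=n}^k\gamma_l|\nabla F(Y_l)|>1/J$. Optional stopping gives

$$\mathbb E_{\mathbb Q}\Big[\psi_\tau^2+J\sum_{k=n}^{\tau-1}\gamma_k^2\psi_k^2\Big]\le\frac{R^2}{16}+\frac{C_{R,M}}J.$$

Choose $J\ge MR^2$ so that the right side is at most $R^2/8$. With $\mathbb Q$-probability at least $7/8$, the bracket is then at most $R^2$. In that case $\psi_\tau\le R$, and Cauchy–Schwarz gives

$$\sum_{k=n}^{\tau-1}\gamma_k\psi_k\le R\sqrt{Mn/J}\le\sqrt n.$$

So $B_n'$ occurs if $\tau=Mn$, and $B_n''$ occurs otherwise. Thus $\mathbb Q(B_n)\ge7/8$. By (A.9) and Cauchy–Schwarz, we may take $p_0=(7/8)^2/C_{J,M}$.

*Step 3: conclusion.* For each $m$, Lévy's zero–one law gives

$$\limsup_n\mathbb P(B_n\mid\mathcal F_n)\le\mathbb 1\{B_l\text{ occurs for some }l\ge m\}.$$

By Step 1, $\mathbb P(B_n\mid\mathcal F_n)\to0$ almost surely. By Step 2, $\psi_n>R/4$ eventually. Since $R$ is arbitrary, $\psi_n\to\infty$. $\square$

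*Proof of Proposition 3.* Lemmas 7 and 8 and Step 1 for $B_n'$ do not use a potential. Here $K$ is a constant.

For $\alpha\ne\alpha'$ and rationals $q$ and $t>0$, let $\chi(y)=y_{i\alpha}-y_{i\alpha'}-q$. Apply Lemma 8 to $G_k=\gamma_k\arctan(\chi/t)\nabla\chi$ on $[m,n)$, with $m$ large and fixed. Multiply (A.5) by $\gamma_k$ and sum. The centered main terms form a convergent martingale, so almost surely

$$\sum_{k<n}\frac{\gamma_k^2\,t}{t^2+\chi(Y_k)^2}\le C\log n+O(1),$$

with $C$ independent of $q$ and $t$.

If $|\chi(Y_k)|\le t$ eventually, the left side is at least $(\gamma^2/2t)\log n-O(1)$. This is impossible for small $t$. Hence no score difference has a finite limit, and any limit of $x(n)$ is pure. If that limit were some $a\notin\mathcal E$, then $\psi_n\to0$ and $B_n'$ would hold for all large $n$, contradicting Step 1. $\square$

## B Other step-size exponents

*Proof of Theorem 6.* Let $\zeta_k$ be the score of row $1$ minus that of row $2$. In this appendix $x_1,x_2,X_1,X_2$ are the row player's probabilities. Put

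$$h_k=\tanh(\zeta_k/2)=x_1-x_2,\qquad s_k=(1-\varepsilon_k)h_k,\qquad P_k=X_1X_2,\qquad t_n=\sum_{k<n}\gamma_k.$$

The two *leads* are the score of column $0$ minus those of columns $1$ and $2$. Their mean increments are $\gamma_k(1\mp2s_k)$.

Suppose that, before stage $n_0$, the column player always draws $0$ and the row player always draws a row with the lowest score. This has positive probability. Along such a history, each lead grows by at least $4\gamma_k$ per stage. Also $\zeta_k\to0$, since its steps point towards zero, vanish, and are not summable. So for large $n_0$, both leads are at least $3t_{n_0}$ and $|\zeta_{n_0}|\le1/4$. We condition on this history.

Let $\tau$ be the first $n\ge n_0$ at which a lead is below $t_n/4$. Before $\tau$, the mean increment of $\zeta_k$ is at most $4\gamma_ke^{-t_k/4}$ in absolute value, which is summable. Put

$$S_n=\sum_{k=n_0}^{n\wedge\tau-1}\gamma_ks_k.$$

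The increments of the leads have conditional variance $O(\gamma_k^2/\varepsilon_k)$, and $\sum_{k\ge2}\gamma_k^2/(\varepsilon_kt_k^2)<\infty$. By the Hájek–Rényi inequality, the noise they accumulate after $n_0$ stays below $t_n/8$ in absolute value for all $n$, with probability tending to one as $n_0\to\infty$. On that event, $\tau=\infty$ provided that

$$|S_n|\le t_n/4\quad\text{for all }n\ge n_0.\tag{B.1}$$

*Part 1.* While $|\zeta_k|\le1/2$, its increments have conditional variance $O(\gamma_k^2)$, which is summable. By Doob's inequality, with probability tending to one, $|\zeta_k|\le1/2$ up to $\tau$. Then $|s_k|\le1/4$, so (B.1) holds and $\tau=\infty$. The martingale convergence theorem shows that $\zeta_k$ converges. The limit of $x(n)$ mixes both rows, with $|x_1-x_2|\le1/4$, against column $0$. This is an equilibrium that gives no weight to $\mathcal E$.

*Part 2.* Here $r<\beta$. Before $\tau$, the drift of $\zeta_k$ decays faster than every power of $k$, and it is absorbed in the error terms below. The increment $d_k=\zeta_{k+1}-\zeta_k$ satisfies

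$$|d_k|\le C\gamma_k/\varepsilon_k=o(1),\qquad\mathbb E[d_k^2\mid\mathcal F_k]=16\gamma_k^2(1+O(\varepsilon_k))/P_k.\tag{B.2}$$

The function $\log\cosh(\zeta/2)$ has second derivative $x_1x_2\le4P_k$. Taylor's formula therefore gives $\mathbb E|\zeta_{n\wedge\tau}|\le Cn^{1-2\beta}$.

By Freedman's inequality, $|\zeta_{n\wedge\tau}|\le n^{(1-2\beta+r)/2+o(1)}$ outside an event of probability $n^{-10}$. We always have $|\zeta_{n\wedge\tau}|\le Cn$. Combining these bounds with (B.2),

$$\mathbb E\sum_{k=n_0}^{n\wedge\tau-1}\frac{\gamma_k^2}{P_k}\le C+C\,\mathbb E\zeta_{n\wedge\tau}^2\le n^{(3-6\beta+r)/2+o(1)}.\tag{B.3}$$

For $h=\tanh(\zeta/2)$, we have $h'=2x_1x_2$, $h''=-2x_1x_2h$ and $|h'''|\le Cx_1x_2$. Also $x_1x_2=P_k+O(\varepsilon_k)$. So before $\tau$,

$$\mathbb E[h_{k+1}-h_k\mid\mathcal F_k]=-16\gamma_k^2\big[s_k+O(\varepsilon_k/P_k+\gamma_k/\varepsilon_k)\big],\qquad\operatorname{Var}(h_{k+1}\mid\mathcal F_k)\le C\gamma_k^2.$$

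Divide by $\gamma_k$ and sum. We use summation by parts for $\sum(h_{k+1}-h_k)/\gamma_k$, Doob's inequality for the martingale part, and (B.3) for the first error term. This gives, uniformly in $n_0$,

$$\mathbb E\max_{m\le n}|S_m|\le Cn^\beta+Cn^{1/2}+n^{3/2-2\beta-r/2+o(1)}+n^{1-2\beta+r+o(1)}.$$

All four exponents are below $1-\beta$, because $(1-r)/2<\beta<1/2$ and $r<\beta$. Since $t_n\asymp n^{1-\beta}$, Markov's inequality along dyadic $n$ shows that (B.1) holds with probability tending to one. Hence $\tau=\infty$ with positive probability.

On that event, $\zeta_k$ is a convergent sequence plus a martingale with bounded increments and infinite predictable variation. Thus $\limsup\zeta_k=+\infty$. The column player's strategy converges to column $0$, so the profile $(1,0)$ is a limit point of $X(n)$. It is not a Nash equilibrium. $\square$
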